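\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{pb}{Problem}
\newtheorem{rem}{Remark}
\newcommand{\tp}{\intercal}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{\bf Decentralized Control Problems with\\ Approximately Substitutable Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite-horizon decentralized LQG problem without communication. Asghari and Nayyar showed that linear strategies attain the centralized cost when every controller can substitute exactly for all the others. We remove this hypothesis, assuming that the observations are nondegenerate and that any action that moves the state also enters the cost. We give a necessary and sufficient condition for attaining the centralized cost. When a computable substitution defect is below an explicit threshold, we bound the loss from both sides and prove that a linear strategy is optimal among all measurable strategies. We then perturb by $\eps$ the action matrices of a substitutable system in which no controller has redundant inputs of its own. For each horizon $T\ge2$, the Asghari--Nayyar strategies remain optimal up to an inverse power of the $(T-2)$-fold iterated logarithm of $1/\eps$. An example shows that this number of logarithms is exact, although affine strategies can gain only $O(\eps)$.
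\end{abstract}

\section{Introduction}

Controllers that cannot communicate may still signal to one another through the plant. For this reason, nonlinear strategies can outperform linear ones in linear quadratic Gaussian (LQG) problems \cite{wit,ms}. The best known tractable classes are defined through the information structure. Partial nestedness makes linear strategies optimal \cite{hochu}, and quadratic invariance makes the search over linear strategies convex \cite{rl}. Asghari and Nayyar \cite{an1,an2} found a class that is defined through the actuators. If each controller alone can reproduce the effect of any joint action on the dynamics and the cost, then linear strategies without communication attain the centralized cost.

This hypothesis asks several subspaces to coincide, and an arbitrarily small modeling error can destroy it. In this paper we determine what survives without it. We work over a finite horizon, with nondegenerate observations and no cost-free way of moving the state (Assumption~\ref{as:1}), and we allow all measurable strategies. We introduce a \emph{substitution defect} $d$, computed by least squares, and show that (i) the centralized cost is attained if and only if $d=0$, which is a subspace condition weaker than substitutability; (ii) for small $d$ the loss is $d^2$, up to a relative error of order $d$; (iii) below an explicit threshold on $d$, a linear strategy is exactly optimal.

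A small change in the matrices need not give a small defect, because large actions that nearly cancel can amplify the mismatch. We treat this case for substitutable systems in which no single controller has redundant inputs. We show that (iv) under a mismatch of size $\eps$, the strategies of \cite{an1} lose at most $\eps^{\alpha}$ at horizon $2$, at most $(\log\frac1\eps)^{-\alpha}$ at horizon $3$, at most $(\log\log\frac1\eps)^{-\alpha}$ at horizon $4$, and so on, where $\alpha>0$ depends on the system and the horizon; (v) each of these rates occurs, up to the value of $\alpha$; (vi) a small price on individual effort restores exact linear optimality once it exceeds a constant times $\eps^2$, and this order cannot be lowered in general.

The closest work is \cite{an1} and its journal version \cite{an2}. The latter also solves certain teams by comparison with a partially nested expansion, again under exact substitution, and we do not treat that setting. McCurdy, Collins and Jensen \cite{mcj} identify special systems whose centralized regulator is already decentralized. Fattahi et al.\ \cite{ffla} design static distributed gains by fitting them to a centralized controller, and our defect is a fit of a similar kind. Lu and Li \cite{luli} determine when linear strategies are optimal in Witsenhausen's two-stage problem. Like them, we use relative entropy to limit the benefit of signaling and a tail event to construct a nonlinear improvement. Our example also uses an idea of Gallager and Nakibo\u{g}lu \cite{gn}, whose feedback code spends energy only after an error and so achieves a tower of exponentials in reliability. The difficulty specific to our problem is that the cost gives no direct control over the individual actions.

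\subsection{Notation}
A signal without a time index is stacked over $t=1,\dots,T$. We write $Y^i$ for the observations of controller $i$ and $Y^{-i}$ for those of the others. A matrix acting on stacked signals is \emph{causal} if it is block lower triangular in time, and \emph{strictly causal} if its diagonal blocks also vanish. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. For a random vector, $\|X\|_2^2=\E|X|^2$ and $\Var X=\E|X-\E X|^2$. Orthogonality of matrices refers to the trace inner product, and $A^\dagger$ is the pseudo-inverse of $A$.

\section{Substitutable Actions}\label{sec:model}

\subsection{System Model}
We use the output feedback model of \cite{an1}. For $i=1,\dots,n$ and $t=1,\dots,T$,
\begin{equation}
X_{t+1}=AX_t+BU_t+W_t,\qquad Y^i_t=C^iX_t+V^i_t,\qquad \zeta_t=MX_t+NU_t .
\end{equation}
Here $U_t$, $Y_t$, $V_t$ and $C$ stack the $n$ local quantities, and $B^i,N^i$ are the column blocks of $B,N$ that multiply $U^i_t$. The vectors $X_1,W_t,V_t$, $t\ge1$, are independent, Gaussian and of zero mean. The cost is $\J=\E|\zeta|^2$. We write $X^0,Y^0,\zeta^0$ for the signals under zero control.

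\begin{assum}\label{as:1}
(a) The covariance of $Y^0$ is nonsingular. (b) $\ker N\subseteq\ker B$.
\end{assum}

Part (a) says that the innovation covariances inverted in the Kalman filter of \cite{an1} are invertible. It holds if $V_t$ has nonsingular covariance. It also holds for local state feedback if $X_1$ and $W_t$ have nonsingular covariances. Part (b) relaxes the usual condition $N^\tp N\succ0$ enough to permit substitution.

Factor $N=\bar NF$, where $\bar N$ has full column rank and $F=[F^1\ \cdots\ F^n]$ has full row rank. By (b), $B=\bar BF$ for some $\bar B$. The system therefore responds only to the \emph{aggregate action} $\bar U_t=\sum_iF^iU^i_t$. In stacked form,
\begin{equation}\label{eq:stack}
Y=H\xi+G\bar U,\qquad \zeta=\zeta^0+\mathbf N\bar U,
\end{equation}
where $H$ is the lower Cholesky factor of the covariance of $Y^0$ and $\xi=H^{-1}Y^0$ is standard normal. The matrix $G$ is strictly causal. The matrix $\mathbf N$ is causal with diagonal blocks $\bar N$, so it has a causal left inverse $\mathbf N^-$. In particular, the cost is finite exactly when $\bar U$ is square integrable.

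\begin{defn}[\cite{an1}]
The actions are \emph{substitutable} if $\im F^i=\im F$ for all $i$. Equivalently, for all $u$ and $i$ there is a $v^i$ with $B^iv^i=Bu$ and $N^iv^i=Nu$.
\end{defn}

\subsection{Information Structure}
Controller $i$ remembers its own observations and actions. Its past actions can be eliminated recursively, so a \emph{decentralized strategy} $g$ is a family of Borel maps $U^i_t=g^i_t(Y^i_{1:t})$. A \emph{centralized strategy} may use all of $Y_{1:t}$.

Under any strategy, the map $Y\mapsto Y^0=Y-G\bar U$ shifts each time block by a function of earlier blocks. It is thus a bijection, and by Fubini's theorem it preserves Lebesgue measure. Hence $Y$ and $Y^0$ generate the same filtration, and
\begin{equation}\label{eq:dens}
\text{the density of $Y_{1:t}$ equals the Gaussian density of $Y^0_{1:t}$ at the corresponding point.}
\end{equation}

\subsection{Optimal Strategies}
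\begin{pb}\label{pb:d}
Find $J_d$, the infimum of $\J$ over decentralized strategies.
\end{pb}
\begin{pb}\label{pb:c}
Find $J_c$, the infimum of $\J$ over centralized strategies.
\end{pb}

Problem~\ref{pb:c} is classical \cite{kv}. Starting from $P_{T+1}=0$, let
\[
\Omega_t=\bar N^\tp\bar N+\bar B^\tp P_{t+1}\bar B,\qquad
K_t=-\Omega_t^{-1}(\bar N^\tp M+\bar B^\tp P_{t+1}A),
\]
and $P_t=M^\tp M+A^\tp P_{t+1}A-K_t^\tp\Omega_tK_t$. With Kalman gains $L_t=[L^1_t\ \cdots\ L^n_t]$, the state estimate satisfies $Z_1=L_1Y_1$ and $Z_{t+1}=(I-L_{t+1}C)(AZ_t+\bar B\bar U_t)+L_{t+1}Y_{t+1}$.

\begin{lem}[completion of squares]\label{lem:lqg}
Every centralized strategy of finite cost, and hence every such decentralized strategy, satisfies
\[
\J=J_c+\|R\|_2^2,\qquad R_t=\Omega_t^{1/2}(\bar U_t-K_tZ_t).
\]
\end{lem}

Following \cite{an1}, put $A_t=(I-L_{t+1}C)(A+\bar BK_t)$ and define a linear decentralized strategy $g^*$ by
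\begin{equation}\label{eq:gstar}
S^i_1=L^i_1Y^i_1,\qquad S^i_{t+1}=A_tS^i_t+L^i_{t+1}Y^i_{t+1},\qquad U^i_t=(F^i)^\dagger K_tS^i_t .
\end{equation}
By superposition, the optimal centralized law $\bar U_t=K_tZ_t$ can be written $\bar U=\mathbf KY$, where $(\mathbf KY)_t=\sum_iK_tS^i_t$. Theorem~2 of \cite{an1} states that $\J(g^*)=J_d=J_c$ when the actions are substitutable.

\section{LQG problem with a substitution defect}\label{sec:defect}

\subsection{The Substitution Defect}
This section does not assume substitutability. The vector $R$ is linear in $(\bar U,Y)$ and vanishes when $\bar U=\mathbf KY$. Together with \eqref{eq:stack}, this gives
\begin{equation}\label{eq:loop}
R=\Theta(\bar U-\mathbf KY),\qquad Y=\Phi(\xi+\Gamma R).
\end{equation}
Here $\Theta$ is causal with invertible diagonal blocks $\Omega_t^{1/2}$, $\Phi=(I-G\mathbf K)^{-1}H$, and $\Gamma=H^{-1}G\Theta^{-1}$ is strictly causal.

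Let $\mathcal S$ be the space of matrices $K$ such that $\bar U=KY$ is the aggregate action of a linear decentralized strategy. Write $K^i_{ts}$ for the block that maps $Y^i_s$ to $\bar U_t$. Then $K\in\mathcal S$ if and only if $K$ is causal and $\im K^i_{ts}\subseteq\im F^i$ for all $i,t,s$.

\begin{defn}
Let $\hat K$ minimize $\|\Theta(K-\mathbf K)\Phi\|_F$ over $K\in\mathcal S$, and let $D=\Theta(\hat K-\mathbf K)\Phi$. The \emph{substitution defect} is $d=\|D\|_F$. We also set
\[
\kappa=\sqrt n\,\|\Phi\|\,\|\Phi^{-1}\|\,\|\Gamma\|,\qquad \theta=\kappa\|D\|\le\kappa d .
\]
\end{defn}

\subsection{Main results}
\begin{theo}\label{th:1}
Suppose Assumption~\ref{as:1} holds.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:gap}
\frac{d^2}{(1+2\theta)^2}\le J_d-J_c\le\frac{d^2}{(1-\theta)^2}.
\end{equation}
The lower bound holds for every $\theta$. The upper bound requires $\theta<1$, and the linear strategy $\hat K$ satisfies it.
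\item Let $\mathcal V^i_1=\im L^i_1$ and $\mathcal V^i_{t+1}=A_t\mathcal V^i_t+\im L^i_{t+1}$. Then $J_d=J_c$ if and only if
\begin{equation}\label{eq:range}
K_t\mathcal V^i_t\subseteq\im F^i\quad\text{for all } i,t .
\end{equation}
In that case $g^*$ is optimal.
\item If $\kappa d\le1/7$, a linear strategy is optimal in Problem~\ref{pb:d}, and all optimal strategies have the same aggregate action almost surely.
\end{enumerate}
\end{theo}

Condition \eqref{eq:range} asks each controller to reproduce only the part of the centralized action that its own observations generate. Under local state feedback it reads $\im K^i_t\subseteq\im F^i$, where $K^i_t$ multiplies the local state $X^i_t$. This can be met with $\dim X^i_t$ inputs, whereas substitutability requires $\operatorname{rank}N$ inputs at every controller.

\begin{rem}
The sufficiency of \eqref{eq:range} does not need Assumption~\ref{as:1}(b), which \cite{an1} does not impose. Take $F$ with kernel $\ker B\cap\ker N$, and take any optimal centralized gains. Under \eqref{eq:range}, $g^*$ still produces the aggregate action $\mathbf KY$. The theorem of \cite{an1} is the case in which each $\im F^i$ is the whole aggregate action space.
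\end{rem}

\subsection{Proof of Theorem \ref{th:1}}
We need to bound a cross term that would vanish if the actions did not change the law of the observations. Individual actions can be large and cancel, so we split this term by observation instead of by action.

\begin{lem}\label{lem:key}
Let $K\in\mathcal S$ and $\Lambda\perp\mathcal S$. Let $K_0$ be causal and put $\Phi_0=(I-GK_0)^{-1}H$. For a decentralized strategy of finite cost, let $\delta=\bar U-KY$ and $b=H^{-1}G(\bar U-K_0Y)$. Then
\[
\big|\E[\delta^\tp\Lambda\Phi_0^{-\tp}(\xi+b)]\big|\le\sqrt n\,\|\Phi_0^{-1}\|\,\|\Lambda^\tp\delta\|_2\,\|b\|_2 .
\]
\end{lem}

\begin{proof}
Let $\mu$ be the law of $Y$, and let $\mu_0=\mathcal N(0,\Sigma)$ with $\Sigma=\Phi_0\Phi_0^\tp$. We have $\Phi_0^{-1}Y=\xi+b$ and $\det\Phi_0=\det H$. By \eqref{eq:dens}, the relative entropy is
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mu\|\mu_0)=\tfrac12\E\big[|\xi+b|^2-|\xi|^2\big]=\tfrac12\|b\|_2^2,
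\end{equation}
because $b_t$ is a function of $\xi_{1:t-1}$.

Regard $a=\Lambda^\tp\delta$ as a function of $Y$, with blocks $a^i_s=\sum_t(\Lambda^i_{ts})^\tp\delta_t$. The quantity to be bounded is $\sum_i\E[(a^i)^\tp(\Sigma^{-1}Y)^i]$. We can write $\delta_t=\sum_jF^j\delta^j_t(Y^j_{1:t})$. For $t\ge s$, orthogonality to $\mathcal S$ gives $(\Lambda^i_{ts})^\tp F^i=0$, so these terms of $a^i_s$ depend only on $Y^{-i}$. The terms with $t<s$ depend only on $Y_{1:s-1}$. Hence $a^i_s$ is a function of $(Y^{-i},Y^i_{1:s-1})$.

Fix $i$. Let $\Psi^{-1}$ be the lower Cholesky factor of the conditional covariance of $Y^i$ given $Y^{-i}$ under $\mu_0$, and let $\nu=\Psi(Y^i-\E_{\mu_0}[Y^i\mid Y^{-i}])$. The Gaussian conditioning formulas give $\Psi^\tp\Psi=(\Sigma^{-1})^{ii}$ and $(\Sigma^{-1}Y)^i=\Psi^\tp\nu$. In particular, $\|\Psi\|\le\|\Phi_0^{-1}\|$.

Put $q=\Psi a^i$, so that the $i$th term is $\E[q^\tp\nu]$. The block $q_s$ is a function of $(Y^{-i},Y^i_{1:s-1})$. Under $\mu_0$, the block $\nu_s$ is standard normal and independent of these variables. Successive conditioning therefore gives
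\[
\E_{\mu_0}\exp\big(\lambda q^\tp\nu-\tfrac12\lambda^2|q|^2\big)=1\qquad\text{for all }\lambda\in\mathbb R .
\]
The Gibbs inequality $\E_\mu f\le\mathrm{KL}(\mu\|\mu_0)+\log\E_{\mu_0}e^f$ and \eqref{eq:kl} yield $2\lambda\E[q^\tp\nu]\le\lambda^2\|q\|_2^2+\|b\|_2^2$. Optimizing over $\lambda$,
\[
|\E[q^\tp\nu]|\le\|q\|_2\|b\|_2\le\|\Phi_0^{-1}\|\,\|a^i\|_2\|b\|_2 .
\]
Now sum over $i$ and use $\sum_i\|a^i\|_2\le\sqrt n\|a\|_2$.
\end{proof}

\emph{Part 1.} The normal equations for $\hat K$ say that $\Lambda=\Theta^\tp D\Phi^\tp$ is orthogonal to $\mathcal S$. Take any decentralized strategy of finite cost, and apply Lemma~\ref{lem:key} with $K=\hat K$ and $K_0=\mathbf K$. By \eqref{eq:loop}, $b=\Gamma R$ and $\Theta\delta=R-p$, where $p=D(\xi+\Gamma R)$. The lemma becomes $|\E[(R-p)^\tp p]|\le\theta\|R-p\|_2\|R\|_2$. Therefore
\[
\|R\|_2^2\ge\|p\|_2^2+\|R-p\|_2^2-2\theta\|R-p\|_2\|R\|_2\ge\|p\|_2^2-\theta^2\|R\|_2^2 ,
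\]
and so $\|p\|_2\le(1+\theta)\|R\|_2$. Since $\|D\xi\|_2=d$ and $\|D\Gamma\|\le\theta$, we also have $\|p\|_2\ge d-\theta\|R\|_2$. Thus $\|R\|_2\ge d/(1+2\theta)$. Under the strategy $\hat K$ we have $R=p$, so $\|R\|_2\le d+\theta\|R\|_2$. Lemma~\ref{lem:lqg} now gives \eqref{eq:gap}.

\emph{Part 2.} By part 1, $J_d=J_c$ if and only if $d=0$, that is, $\mathbf K\in\mathcal S$. The range of the linear map $Y^i_{1:t}\mapsto S^i_t$ is $\mathcal V^i_t$, so $\mathbf K\in\mathcal S$ is equivalent to \eqref{eq:range}. In that case $g^*$ gives $F^iU^i_t=K_tS^i_t$, and hence $R=0$.

\emph{Part 3.} For $K\in\mathcal S$, let $Q=\Theta(K-\mathbf K)\Phi$ and $h=(I-Q\Gamma)^{-1}Q$. By \eqref{eq:loop}, the strategy $K$ gives $R=h\xi$ and has cost $J_c+\|h\|_F^2$. We have $(I-Q\Gamma)^{-1}=I+h\Gamma$, so $Q=(I+h\Gamma)^{-1}h$. This is a polynomial in $h$, because $h\Gamma$ is nilpotent. The cost thus has compact sublevel sets in $\mathcal S$. Fix a minimizer $K$. The bound for $\hat K$ in part 1 gives
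\[
x:=\|\Gamma\|\,\|h\|\le\kappa\|h\|\le\frac{\kappa d}{1-\kappa d}\le\frac16 .
\]

Let $\Theta_0=(I+h\Gamma)\Theta$ and $\Phi_0=\Phi(I+\Gamma h)$. Then $\Phi_0=(I-GK)^{-1}H$, since both sides map $\xi$ to $Y$ under $K$. The derivative of $h$ in a direction $K'\in\mathcal S$ is $\Theta_0K'\Phi_0$. Stationarity therefore gives $\Lambda=\Theta_0^\tp h\Phi_0^\tp\perp\mathcal S$.

Now take any decentralized $g$ of finite cost, and put $\delta=\bar U-KY$ and $\rho=\Theta_0\delta$. By \eqref{eq:loop}, $R=Q(\xi+\Gamma R)+\Theta\delta$, so $R=h\xi+\rho$ and
\begin{equation}\label{eq:diff}
\J(g)-\J(K)=\|\rho\|_2^2+2\E[\rho^\tp h\xi].
\end{equation}
Apply Lemma~\ref{lem:key} with $K_0=K$. Here $b=\Gamma(I+h\Gamma)^{-1}\rho$ and $\Lambda^\tp\delta=\Phi_0h^\tp\rho$, and the expectation in the lemma is $\E[\rho^\tp h(\xi+b)]$. Let $\chi=\sqrt n\|\Phi\|\|\Phi^{-1}\|\ge1$, so that $\chi x=\kappa\|h\|$. Bounding $\E[\rho^\tp hb]$ by the Cauchy--Schwarz inequality, we obtain
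\[
|\E[\rho^\tp h\xi]|\le\Big(\chi\frac{1+x}{1-x}+1\Big)\frac{x}{1-x}\|\rho\|_2^2
\le\frac{2\chi x}{(1-x)^2}\|\rho\|_2^2\le\frac{12}{25}\|\rho\|_2^2 .
\]
By \eqref{eq:diff}, $\J(g)-\J(K)\ge\|\rho\|_2^2/25$. So $K$ is optimal. Any optimal $g$ has $\delta=0$, and hence $\bar U=K\Phi_0\xi$, almost surely. \qed

\section{LQG problem with mismatched actuators}

\subsection{System Model}
We now fix a \emph{nominal} system as in Section~\ref{sec:model}. The symbols $J_c$ and $g^*$ refer to this system.

\begin{assum}\label{as:2}
The nominal actions are substitutable, and each $N^i$ has full column rank.
\end{assum}

Without the rank condition, a small perturbation could give a single controller a new actuator outright. In the \emph{actual} system, $B$ and $N$ are replaced by arbitrary matrices satisfying
\[
\|\tilde B-B\|\le\eps,\qquad\|\tilde N-N\|\le\eps .
\]
We write $\tilde\J$ for the resulting cost. The actual system need not satisfy Assumption~\ref{as:1}(b).

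\begin{pb}\label{pb:m}
Given a price $\eta\ge0$ on individual effort, minimize $\tilde\J_\eta=\tilde\J+\eta\,\E|U|^2$ over decentralized strategies in the actual system.
\end{pb}

Let $\ell_0=1/\eps$ and $\ell_{k+1}=\log\ell_k$.

\subsection{Main results}
When $\eta=0$, a centralized controller can exploit the mismatch with nearly cancelling actions of size $1/\eps$. The centralized cost can therefore jump at $\eps=0$, and the defect need not be small. Nevertheless, $g^*$ remains nearly optimal among decentralized strategies.

\begin{theo}\label{th:2}
Suppose Assumptions~\ref{as:1} and \ref{as:2} hold for the nominal system, and $T\ge2$. There are $\alpha,\bar c,\eps_0>0$, depending only on the nominal system and $T$, such that for $0<\eps\le\eps_0$ we have $|\tilde\J(g^*)-J_c|\le\bar c\,\eps$ and
\begin{align}
\tilde\J(g)&\ge J_c-\ell_{T-2}^{-\alpha}&&\text{for every decentralized }g,\label{eq:all}\\
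\tilde\J(g)&\ge J_c-\bar c\,\eps&&\text{for every affine decentralized }g.\label{eq:aff}
\end{align}
\end{theo}

To see that \eqref{eq:all} has the right form, consider two controllers with scalar actions. The state is $(\vartheta,x_t)$, where $\vartheta\sim\mathcal N(0,1)$ is constant in time and $x_1=0$. With $V_t\sim\mathcal N(0,I)$, let
\begin{equation}\label{eq:ex}
\begin{gathered}
x_{t+1}=U^1_t+U^2_t,\qquad Y^1_t=\vartheta+V^1_t,\qquad Y^2_t=x_t+V^2_t,\\
|\zeta_t|^2=(U^1_t+U^2_t)^2+(m\vartheta-\eps U^2_t)^2 .
\end{gathered}
\end{equation}
The nominal system, with $\eps=0$, satisfies both assumptions. It has $g^*=0$ and $J_c=Tm^2$.

\begin{theo}\label{th:3}
In the system \eqref{eq:ex}, fix $T\ge2$ and $m\ge64$. For all sufficiently small $\eps>0$ and all $0\le\eta\le\eps^2/(6T)$, some decentralized strategy has
\[
\tilde\J_\eta\le J_c-\ell_{T-2}^{-2048/m^2},
\]
and no affine strategy is optimal in Problem~\ref{pb:m}.
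\end{theo}

So the number of logarithms in \eqref{eq:all} cannot be reduced, and no single exponent $\alpha$ works for all systems. The order $\eps^2$ in Theorem~\ref{th:3} is also exact, by the following consequence of Theorem~\ref{th:1}.

\begin{cor}\label{cor:price}
Under Assumptions~\ref{as:1} and \ref{as:2}, there are $c,\bar c>0$, depending only on the nominal system and $T$, with the following property. If $0<\eta\le c$ and $\eps\le c\sqrt\eta$, then a linear strategy is optimal in Problem~\ref{pb:m}. Its cost exceeds the centralized minimum of $\tilde\J_\eta$ by at most $\bar c(\eta+\eps^2/\eta)$.
\end{cor}

\begin{proof}
Problem~\ref{pb:m} is an instance of Problem~\ref{pb:d} with cost matrices $\left[\begin{smallmatrix}M\\0\end{smallmatrix}\right]$ and $N'=\left[\begin{smallmatrix}\tilde N\\ \sqrt\eta I\end{smallmatrix}\right]$, and it satisfies Assumption~\ref{as:1}. Let the columns of $\Upsilon$ be an orthonormal basis of $\ker F$. Define its aggregate action by $F'=\left[\begin{smallmatrix}F\\ \sqrt\eta\,\Upsilon^\tp\end{smallmatrix}\right]$, whose inverse is $[F^\dagger\ \ \eta^{-1/2}\Upsilon]$. Put $\sigma=\sqrt\eta+\eps/\sqrt\eta$. Since $B\Upsilon=0$ and $N\Upsilon=0$,
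\[
\tilde BF'^{-1}=[\bar B\ \ 0]+O(\sigma),\qquad N'F'^{-1}=\diag(\bar N,\Upsilon)+O(\sigma).
\]
The matrix $\diag(\bar N,\Upsilon)$ has full column rank. The matrices in \eqref{eq:loop} therefore depend smoothly on this pair near its limit, and $\kappa$ stays bounded. At the limit, the added coordinates do not move the state and are penalized separately, so the optimal gains are $\left[\begin{smallmatrix}K_t\\0\end{smallmatrix}\right]$. The new aggregate action of $g^*$ has components $(\mathbf KY)_t$ and $\sqrt\eta\,\Upsilon^\tp U_t$. Its matrix is thus within $O(\sigma)$ of the new centralized one, which gives $d=O(\sigma)$. Parts 1 and 3 of Theorem~\ref{th:1} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{th:2}}
Throughout this proof, $c$ and $\bar c$ are positive constants that depend only on the nominal system and $T$, and they may change from line to line. We take $\eps_0$ small enough that each $\tilde N^i$ has a left inverse of norm at most $\bar c$. The cost of the fixed linear strategy $g^*$ is a polynomial in $(\tilde B,\tilde N)$, so $|\tilde\J(g^*)-J_c|\le\bar c\eps$.

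For the lower bounds it suffices to consider $g$ with $\tilde\J(g)\le J_c$. Let $U,Y,X,\zeta$ be its signals in the actual system, where \eqref{eq:dens} still holds. Let $U^*,\zeta^*$ be the signals of $g^*$ in the nominal system, driven by the same noise. With $\mathbf F=\diag(F,\dots,F)$,
\begin{equation}\label{eq:w}
w:=\zeta-\zeta^*=\mathbf N\mathbf F(U-U^*)+\Delta U,
\end{equation}
where $\Delta$ is causal and $\|\Delta\|\le\bar c\eps$. The process $w$ is adapted to $Y^0$, and $\|w\|_2^2\le4J_c$.

We first limit how far the individual actions can spread. The next lemma handles the first time step.

\begin{lem}\label{lem:var}
If $f=\sum_if_i(Y^i_1)$ is square integrable, then so is each $f_i(Y^i_1)$, and $\Var f_i(Y^i_1)\le\bar c\,\|f\|_2^2$.
\end{lem}

\begin{proof}
We may take $f$ to be scalar. Let $Y'$ be a conditionally independent copy of $Y^i_1$ given $Y^{-i}_1$. Replacing $Y^i_1$ by $Y'$ preserves the law of $f$, so $\|f_i(Y^i_1)-f_i(Y')\|_2\le2\|f\|_2$. The pair $(Y^i_1,Y')$ is Gaussian with nonsingular covariance, so its largest canonical correlation $\varrho$ is below one. By Gebelein's theorem \cite[Ch.~10]{janson}, a square integrable function of $Y^i_1$ and one of $Y'$ have correlation at most $\varrho$. The truncation $f_{i,k}$ of $f_i$ to $[-k,k]$ therefore satisfies
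\[
2(1-\varrho)\Var f_{i,k}(Y^i_1)\le\|f_{i,k}(Y^i_1)-f_{i,k}(Y')\|_2^2\le4\|f\|_2^2 .
\]
Write the variance as half the mean square difference of two independent copies, and let $k\to\infty$ using Fatou's lemma.
\end{proof}

\begin{lem}\label{lem:tight}
There are constants $c_1,r_0\ge1$ with the following property. For $r\ge r_0$, put $r_1=r$ and $r_t=\exp(c_1r_{t-1}^2)$. Then there is a deterministic vector $u$ such that the event $\mathcal G=\{|U^i_t-u^i_t|\le r_t\text{ for all }i,t\}$ satisfies
\begin{equation}\label{eq:tight}
\Prob(\mathcal G^c)\le\bar c\,\|w\|_2^2/r^2+\bar c\,e^{-cr^2}\le1/4 .
\end{equation}
\end{lem}

\begin{proof}
The second inequality holds for large $r_0$, because $\|w\|_2^2\le4J_c$. Let $\mathcal G_t$ impose the constraints of $\mathcal G$ up to time $t$. We choose $u_t$ and prove the bound for $\mathcal G_t$ by induction.

At time $1$ we have $w_1=\sum_if_i$, where $f_i=\tilde N^iU^i_1-N^iU^{*i}_1$ is a function of $Y^i_1$. By Lemma~\ref{lem:var}, $\Var f_i\le\bar c\|w\|_2^2$. With $u^i_1=\E U^i_1$, we have $|U^i_1-u^i_1|\le\bar c(|f_i-\E f_i|+|U^{*i}_1|)$. Chebyshev's inequality and the Gaussian tail of $U^{*i}_1$ give the bound for $\mathcal G_1$.

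Now let $t\ge2$ and $\rho=r_{t-1}$. Let $y$ and $x$ be the noise-free responses of $Y_{1:t}$ and $X_t$ to $u_{1:t-1}$. On $\mathcal G_{t-1}$,
\begin{equation}\label{eq:shift}
|Y_{1:t}-y-Y^0_{1:t}|+|X_t-x-X^0_t|\le\bar c\rho .
\end{equation}
Let $\mathcal A^i$ be the set of values of $Y^i_{1:t}$ that lie within $c_2\rho$ of $y^i$ and give $|U^i_s-u^i_s|\le r_s$ for all $s<t$. Let $\mathcal A=\prod_i\mathcal A^i$ and $\mathcal E=\{Y_{1:t}\in\mathcal A\}\subseteq\mathcal G_{t-1}$. For a large enough constant $c_2$, \eqref{eq:shift} gives $\Prob(\mathcal G_{t-1}\setminus\mathcal E)\le e^{-\rho^2}$. In particular, $\Prob(\mathcal E)\ge1/2$.

By \eqref{eq:dens} and \eqref{eq:shift}, the density of $Y_{1:t}$ lies between $e^{-\bar c\rho^2}$ and $\bar c$ on $\mathcal A$. Hence the law of $Y_{1:t}$ given $\mathcal E$ and the uniform law on $\mathcal A$ are each at most $e^{\bar c\rho^2}$ times the other. Next,
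\[
\sum_i\tilde N^iU^i_t+Mx=\zeta_t-M(X_t-x),
\]
and by \eqref{eq:shift} this has second moment at most $\bar c\rho^2$ given $\mathcal E$. Under the uniform law its variance is therefore at most $e^{\bar c\rho^2}$.

Because $\mathcal A$ is a product set, the terms $\tilde N^iU^i_t$ are independent under the uniform law. Each is then square integrable, and their variances add. Let $u^i_t$ be the mean of $U^i_t$ under this law. Returning to the conditional law, we get
\[
\E\big[|U^i_t-u^i_t|^2\,\big|\,\mathcal E\big]\le e^{\bar c\rho^2}.
\]
This $\bar c$ does not depend on $c_1$. For $c_1$ large enough, Chebyshev's inequality gives $\Prob(\mathcal E\setminus\mathcal G_t)\le e^{-\rho^2}$. Thus $\Prob(\mathcal G_{t-1}\setminus\mathcal G_t)\le2e^{-r^2}$, which completes the induction.
\end{proof}

We now compare the costs. A centralized controller can compute $Y^0$ causally, so it can apply any aggregate action adapted to $Y^0$. Optimality of $\zeta^*$ then implies $\E[\zeta^{*\tp}\mathbf N\bar U']=0$ for every adapted square integrable $\bar U'$. Take $\bar U'=\mathbf N^-w$, and let $\Pi=I-\mathbf N\mathbf N^-$. This gives $\E[\zeta^{*\tp}w]=\E[\zeta^{*\tp}\Pi w]$. By \eqref{eq:w}, $\Pi w=\Pi\Delta U$. Since $\E\zeta^*=0$, every deterministic $u$ satisfies
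\begin{equation}\label{eq:ident}
\tilde\J(g)-J_c=\|w\|_2^2+2\E[\zeta^{*\tp}v],\qquad v=\Pi\Delta(U-u).
\end{equation}

If $g$ is affine, then $U$ is Gaussian. By Lemma~\ref{lem:tight} with $r=r_0$, each coordinate of $U$ lies in an interval of length $\bar c$ with probability at least $3/4$. Hence $\Var U\le\bar c$, and \eqref{eq:ident} with $u=\E U$ gives \eqref{eq:aff}.

For general $g$, apply Lemma~\ref{lem:tight} with $r^2=\ell_{T-1}/(4c_1)$. The numbers $z_t=4c_1r_t^2$ satisfy $z_1=\ell_{T-1}$ and, for small $\eps$, $z_t=4c_1e^{z_{t-1}/2}\le e^{z_{t-1}}$. So $r_T^2\le z_T\le1/\eps$. Since $e^{r^2}\le r_2\le r_T$, it follows that $\eps r_T\le e^{-r^2}$. Thus $|v|\le\bar ce^{-r^2}$ on $\mathcal G$.

The vector $v-\Pi w$ is deterministic. Averaging it over $\mathcal G$, which has probability at least $3/4$, bounds its norm by $\bar c(\|w\|_2+e^{-r^2})$. A bound of the same form then holds for $\|v\|_2$. Split the expectation in \eqref{eq:ident} over $\mathcal G$ and $\mathcal G^c$, and use the Cauchy--Schwarz and Young inequalities on the second part:
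\[
\tilde\J(g)-J_c\ge\tfrac12\|w\|_2^2-\bar ce^{-r^2}-\bar c\,\E\big[|\zeta^*|^2\mathbf 1_{\mathcal G^c}\big].
\]
For any $\tau>0$,
\[
\E\big[|\zeta^*|^2\mathbf 1_{\mathcal G^c}\big]\le\tau r^2\,\Prob(\mathcal G^c)+\E\big[|\zeta^*|^2\mathbf 1\{|\zeta^*|^2>\tau r^2\}\big].
\]
Insert \eqref{eq:tight}, and fix $\tau$ so small that the resulting multiple of $\|w\|_2^2$ is absorbed by $\frac12\|w\|_2^2$. Since $\zeta^*$ is Gaussian, the remaining terms are at most $\bar ce^{-cr^2}=\bar c\,\ell_{T-2}^{-c/(4c_1)}$. Taking $\alpha=c/(8c_1)$ and decreasing $\eps_0$ gives \eqref{eq:all}. \qed

\subsection{Proof of Theorem \ref{th:3}}
Controller 1 holds a bit indicating that $\vartheta$ appears large, and controller 2 holds a guess of that bit. Their actions cancel unless the guess is wrong, so the amplitude can grow exponentially at each step.

Let $a_t=8\sqrt{\ell_{T-t}}$ for $t<T$, and let $a_T=a_1/\eps$. Put $s=8a_1/m$, $\beta=\mathbf 1\{Y^1_1>s\}$ and $p=\E\beta$. The strategy is
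\[
U^1_t=-a_t\beta,\qquad U^2_t=a_t\hat\beta_t,\qquad
\hat\beta_1=0,\qquad\hat\beta_{t+1}=\mathbf 1\{\hat\beta_t-Y^2_{t+1}/a_t>\tfrac12\}.
\]
All estimates below are for sufficiently small $\eps$. Since $Y^1_1\sim\mathcal N(0,2)$ and $s\to\infty$,
\begin{equation}\label{eq:p}
\tfrac14\ge p\ge e^{-s^2/2}=\ell_{T-2}^{-2048/m^2}\ge\ell_{T-2}^{-1/2}.
\end{equation}

We have $\hat\beta_t-Y^2_{t+1}/a_t=\beta-V^2_{t+1}/a_t$. For $t\ge2$, the probability that $\hat\beta_t\ne\beta$, given $(\vartheta,\beta)$, is therefore a constant
\[
\pi_t\le e^{-a_{t-1}^2/8}=\ell_{T-t}^{-8}.
\]
As $1\le a_t^2\le64\ell_{T-t}^3$ and $\ell_{T-t}\ge\ell_{T-2}$, we get $\pi_t\le a_t^2\pi_t\le p$. Also, $\E[\vartheta\beta]=\frac12\E[Y^1_1\beta]\ge sp/2$. Hence
\[
\E\hat\beta_t\le2p,\qquad \E[\vartheta\hat\beta_t]=(1-2\pi_t)\E[\vartheta\beta]\ge sp/4=2a_1p/m .
\]

Put $k_t=\eps a_t$, so that $0<k_t\le a_1=k_T$. At the first step, $\E|\zeta_1|^2-m^2=pa_1^2$. For $t\ge2$,
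\[
\E|\zeta_t|^2-m^2=a_t^2\pi_t+k_t^2\,\E\hat\beta_t-2mk_t\,\E[\vartheta\hat\beta_t]\le p+2pk_t(k_t-2a_1).
\]
This is at most $p$ for $t<T$, and at most $p-2pa_1^2$ for $t=T$. The effort satisfies $\eta\E|U|^2\le3\eta Tpa_1^2/\eps^2\le pa_1^2/2$. Adding these terms,
\[
\tilde\J_\eta-J_c\le p\,(T-1-a_1^2/2)\le-p .
\]
With \eqref{eq:p}, this is the stated bound. Finally, \eqref{eq:p} gives $p\ge\sqrt\eps$, while by \eqref{eq:aff} every affine strategy has $\tilde\J_\eta\ge J_c-\bar c\eps$. So no affine strategy is optimal. \qed

\section{Concluding Remarks}
Under Assumption~\ref{as:1}, condition \eqref{eq:range} characterizes the systems in which controllers without communication attain the centralized cost, and linear strategies remain optimal when $\kappa d\le1/7$. Under Assumption~\ref{as:2} as well, a small mismatch in the action matrices preserves approximate optimality of the strategies of \cite{an1}. In the worst case, the rate loses one logarithm with each additional time step. Our constants depend on the horizon, and we do not claim that the threshold $1/7$ or the exponents are the best possible.

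\end{document}
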